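# Close matching with exact distribution preservation under truncation by death

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes are truncated by death, the survivor average causal effect can be estimated by matching each untreated survivor to a treated survivor. The pairs should be close, and the matches should have the covariate distribution of the always-survivors. We ask whether one rule can give close pairs under any working principal score and exactly the right distribution when that score is correct. Mahalanobis matching within a score caliper fails to do so. We show that it is possible, at every sample size and in any metric, and that the price is a factor of two. The expected pair distance need be at most twice that of an oracle who observes the principal strata, and no smaller constant suffices. We also give a simpler exact rule, which matches along a tour of the survivors. Its bias under a wrong score is a product of two roughness measures. With a correct parametric score, its crude mean difference is root-$n$ normal in any dimension, without an outcome model or smoothness of the outcome regression.

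## 1. Introduction

Randomization makes the arms of a trial comparable at baseline. If some participants die before the outcome is measured, the survivors in the two arms need not be comparable, and the dead have no outcome to compare. A standard target is then the survivor average causal effect (SACE), the mean effect among participants who would survive under either treatment (Frangakis and Rubin, 2002). Under principal ignorability, it can be estimated by weighting with principal scores (Ding and Lu, 2017).

Zehavi and Nevo (2021) proposed to estimate it by matching. They require three properties of the matched sample: *survivors only*, *closeness* of the pairs, and *distribution preservation*. They obtain the third from the second, so it holds only as accurately as the pairs agree. As a compromise between matching on covariates and on the principal score, they use the Mahalanobis distance within a score caliper, following Rubin and Thomas (2000). Their simulations show a difficulty. With a correct score and a wrong outcome model, matching on the score alone was unbiased, but the caliper estimators were biased.

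Observational studies have the same conflict. Nearest-neighbour matching on several continuous covariates generally has a bias exceeding its standard error (Abadie and Imbens, 2006). Inexact pairs can also invalidate tests (Guo and Rothenhäusler, 2023). For optimal pair matching, Jin (2026) proves that the bias is negligible for smooth models with at most three covariates and can fail to be so with four. Matching on a correct score avoids this restriction (Abadie and Imbens, 2016), but it gives up closeness (King and Nielsen, 2019) and hence protection against a wrong score.

The usual remedies bring in the outcome, through a regression correction (Abadie and Imbens, 2011; Lin et al., 2023) or a prognostic score (Antonelli et al., 2018; Yang and Zhang, 2023). Others aim at aggregate balance instead of close pairs (Wang and Zubizarreta, 2023), or keep the pairs and change the reference distribution (Pimentel and Huang, 2024). To our knowledge, it has not been asked whether close matching can itself preserve the target distribution exactly, or at what cost.

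This paper makes four contributions. First, we show that no choice of caliper removes the bias. Second, we construct an exact rule whose pairs are close under any working score, and prove that the sharp price of exactness is a factor of two in distance. Third, we give a rule based on a tour, with a finite-sample formula for its bias under a wrong score. Fourth, we prove that this rule supports Wald inference, and that estimating the score has no first-order effect. Neither rule looks at outcomes.

Several ingredients are borrowed. Rejection sampling is a known correction for selection bias (Zadrozny, 2004). In Palm theory, moving to a nearest point distorts a distribution, whereas a balanced allocation does not (Thorisson, 2000; Holroyd and Peres, 2005). Short paths through the data have been used for differencing (Yatchew, 1997) and for distribution-free tests (Biswas et al., 2014). Our proof of the factor two uses edge splitting, as in network design (Goemans and Bertsimas, 1993).

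Section 2 gives notation and assumptions. Section 3 treats exactness, Section 4 its price, and Section 5 the tour rule and inference. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Preliminaries

We observe $n$ independent, identically distributed participants. Each has baseline covariates $X$, a treatment $A$, potential survival indicators $S(a)$, and potential outcomes $Y(a)$, defined when $S(a)=1$. The observed values are $S=S(A)$ and $Y=Y(A)$, with $E(Y^2\mid S=1)<\infty$. The covariates lie in a separable space with a bounded metric $\mathcal D$, and need not have a density.

The stratum $G$ is always-survivor ($as$), protected ($pro$) or harmed ($har$) when $(S(0),S(1))$ equals $(1,1)$, $(0,1)$ or $(1,0)$, respectively. Put $\pi_g(x)=\Pr(G=g\mid X=x)$ and $p_a(x)=\Pr\{S(a)=1\mid X=x\}$. We work in the identification setting of Zehavi and Nevo (2021).

**Assumption 1.** *Randomization.* $A$ is independent of the covariates and all potential outcomes jointly, and $0<\Pr(A=1)<1$.

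**Assumption 2.** *Constant principal score ratio.* $\pi_{har}(x)=\xi\pi_{as}(x)$ for an unknown constant $\xi\ge0$.

**Assumption 3.** *Strong partial principal ignorability.* For $a=0,1$, $Y(a)$ is independent of $S(1-a)$ given $S(a)=1$ and $X$.

Monotonicity is the case $\xi=0$. Since $p_0=(1+\xi)\pi_{as}$, the covariates of untreated survivors have the always-survivor law, which we denote by $P_{as}$. Also, the law of $Y$ given $(A=a,S=1,X=x)$ is that of $Y(a)$ given $(G=as,X=x)$. Write $\mu_a(x)$ and $\sigma_a^2(x)$ for its mean and variance. With $\tau=\mu_1-\mu_0$, we have $\mathrm{SACE}=E_{as}\,\tau(X)$.

A treated survivor with covariates $x$ is an always-survivor with probability
$$\tilde\pi(x)=\frac{p_0(x)}{(1+\xi)p_1(x)}.$$
Let $e(x)=\Pr(A=0\mid S=1,X=x)$. The odds $w=e/(1-e)$ are proportional to $\tilde\pi$.

A *working score* is a measurable function $s$ with values in $(0,1]$. We call it *correct* if $r=w/s$ is constant. Any admissible multiple of $p_0/p_1$ is correct, so $\xi$ need not be specified.

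**Assumption 4.** *Positivity.* $p_0$, $p_1$ and $s$ are at least $\eta$, for some $\eta>0$.

These assumptions hold throughout, and matching is with replacement. If there are $M$ untreated survivors and $i$ is matched to $J(i)$, the crude estimator is
$$\widehat{\mathrm{SACE}}=\frac1M\sum_{i:\,A_i=0,\,S_i=1}\{Y_{J(i)}-Y_i\}.$$
We write $I$ for an untreated survivor drawn uniformly at random, and $J=J(I)$.

## 3. Exact distribution preservation

If every untreated survivor is matched, then $X_I\sim P_{as}$. The difficulty is the law of $X_J$. A caliper does not control it, even when the score is known.

**Proposition 1.** *There is a model with three bounded covariates, a binary outcome, monotonicity, a non-constant score and $\mathrm{SACE}=0$ in which the following holds. Match on the Mahalanobis distance within a caliper $c_n$ on the true $\tilde\pi$, where $nc_n\to\infty$. Then, for some $c>0$ and all large $n$,*
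$$E(Y_J-Y_I)\le-c\,n^{-1/3},$$
*where the difference is counted as zero if $I$ has no eligible match.*

The example, in Section A.1, has one covariate with a point mass at zero, as baseline earnings typically do. A caliper of order $1/n$ or less would leave a positive fraction unmatched there.

Our rules have two steps.

**Step (i): thinning.** Draw independent uniform variables $U_j$ on $[0,1]$. Retain all untreated survivors, and retain a treated survivor $j$ if $U_j\le s(X_j)$. Let $T$ be the number of retained treated survivors, and put $m=M+T$.

**Step (ii): lists.** Give each retained unit an ordered list of the other $m-1$. Match each untreated survivor to the first treated unit on its list.

The lists may depend on external randomness and on $\mathcal F$, which consists of the identities and covariates of the survivors, the retained set, and $M$. They may not otherwise depend on treatment. Finite-sample statements about $I$ and $J$ are conditional on $\{M\ge1,T\ge1\}$, whose complement has exponentially small probability.

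Under a correct score, the first treated unit on an untreated unit's list is in position $k$ with probability
$$q_k=\binom{m-1-k}{T-1}\Big/\binom{m-1}{T},\qquad 1\le k\le m-1.$$
These numbers are non-increasing and sum to one. Define
$$Q_{ij}=\sum_kq_k\Pr(j\text{ is }k\text{th on the list of }i\mid\mathcal F).\tag{1}$$
We call the lists *balanced* if every column of $Q$ sums to one.

**Proposition 2.** *Suppose that the score is correct and the lists are balanced. For every $n$, the pair $(X_J,Y_J)$ has the law of $(X,Y(1))$ given $G=as$, and $(X_I,Y_I)$ has the law of $(X,Y(0))$ given $G=as$. In particular, $E(\widehat{\mathrm{SACE}})=\mathrm{SACE}$.*

We call a rule with this property *exact*. An exact rule is unbiased for every outcome satisfying Assumption 3, and for every integrable transformation of it. Thinning alone is not enough, because lists sorted by distance are generally unbalanced. A central unit comes early on many of them, and an outlying unit on few.

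## 4. The price in closeness

Balanced lists sometimes pass over the nearest candidate. The next result bounds the loss uniformly over sample sizes, covariate distributions and metrics.

**Proposition 3.** *There are balanced lists, obtained by linear programming, with properties (a) and (b).*

*(a) Under a correct score,*
$$E\{\mathcal D(X_I,X_J)\mid\mathcal F\}\le 2\,E\Big\{\min_{j\text{ retained},\,A_j=1}\mathcal D(X_I,X_j)\,\Big|\,\mathcal F\Big\}.$$
*In particular, for $s=\tilde\pi$,*
$$E\,\mathcal D(X_I,X_J)\le2\,E\min_{j:\,A_j=1,\,G_j=as}\mathcal D(X_I,X_j),\tag{2}$$
*where the right side is conditional on both groups being non-empty.*

*(b) Under any working score, correct or not, $E\,\mathcal D(X_I,X_J)\to0$.*

*The constant in (2) is sharp. For every $C<2$, there are a model, a metric and a sample size for which no matching rule with $X_J\sim P_{as}$ satisfies (2) with $C$ in place of $2$.*

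This answers our question. The minimum in (2) is the distance achieved by an oracle who sees the strata and picks the nearest treated always-survivor. That oracle is in general biased. An analyst who knows only the score can be unbiased at no more than twice its expected distance.

The proof, in Section A.3, turns each $k$-nearest-neighbour graph into a weighted graph with all degrees equal to $k$. It then realizes a mixture of these graphs by random lists.

## 5. Matching along a tour

For inference we use lists with a simpler structure. Arrange all $N$ survivors in a cycle, using their covariates but not their treatments or outcomes. Number them by position, modulo $N$.

**Tour rule.** After Step (i), each untreated survivor tosses a fair coin to choose a direction around the cycle. It is matched to the first retained treated survivor in that direction.

We measure the length of the tour, and the roughness of a function $f$ along it, by
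$$\ell_n=\frac1nE\sum_j\mathcal D(X_j,X_{j+1}),\qquad \omega_n(f)^2=\frac1nE\sum_j(\nabla_jf)^2,$$
where $\nabla_jf=f(X_{j+1})-f(X_j)$. A shortest tour always has $\ell_n\to0$. This in turn implies $\omega_n(f)\to0$ for every square-integrable $f$ (Lemma 2).

For covariates in $[0,1]^d$, it suffices to sort along a Hilbert curve, as in the space-filling heuristic of Platzman and Bartholdi (1989). The curve is Hölder of order $1/d$, so $\sum_j\|X_{j+1}-X_j\|^d\le C_d$ for every configuration. Hölder's inequality then gives
$$\ell_n=O(n^{-1/d}),\qquad\omega_n(f)=O(n^{-\min(\alpha/d,\,1/2)})\tag{3}$$
when $f$ is Hölder of order $\alpha\in(0,1]$.

Let $\mathcal X$ denote the survivors' identities, covariates and tour. A subscript $j$ on $e$, $s$, $r$, $\tau$, $\mu_a$ or $\sigma_a$ means evaluation at $X_j$. Put $b_j=(1-e_j)s_j$. The total matching discrepancy is
$$B=\sum_{i:\,A_i=0}\{\mu_1(X_{J(i)})-\mu_1(X_i)\},$$
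with $B=0$ if $T=0$.

**Proposition 4.** *The tour rule is exact under a correct score. Under any working score:*

*(a) The expected total pair distance is at most $Cn\ell_n$, where $C$ depends only on $\eta$ and $\Pr(A=1)$.*

*(b) With $c_{it}=b_ib_{i+t}\prod_{0<u<t}(1-b_{i+u})$,*
$$E(B\mid\mathcal X)=-\frac12\sum_{i=1}^N\sum_{t=1}^{N-1}c_{it}\,(r_{i+t}-r_i)(\mu_{1,i+t}-\mu_{1,i}).\tag{4}$$

*(c) $\widehat{\mathrm{SACE}}-\mathrm{SACE}=O_p\{n^{-1/2}+\omega_n(r)\,\omega_n(\mu_1)\}$.*

By (3), the average pair distance is $O_p(n^{-1/d})$. This is the order attained by nearest neighbours when $X$ has a bounded density. Formula (4) shows that bias arises only where the score error and the outcome regression both vary between nearby units. The estimator is consistent under any working score as soon as $\ell_n\to0$.

### 5.1. Inference from the matched data

The noise from thinning can be reduced by repeating the rule a fixed number $L\ge1$ of times, on the same tour, with fresh uniforms and coins. Let $W_{ij}$ be the fraction of repetitions in which $i$ is matched to $j$. Put
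$$K_j=\sum_iW_{ij},\qquad\Delta_i=\sum_jW_{ij}Y_j-Y_i,\qquad\widehat{\mathrm{SACE}}=\frac1M\sum_{A_i=0}\Delta_i.$$
Let $j^+$ be the next treated survivor after $j$ on the tour. In the manner of Abadie and Imbens (2006), define
$$\hat V=\frac1M\sum_{A_i=0}(\Delta_i-\widehat{\mathrm{SACE}})^2+\frac1M\sum_{A_j=1}\Big(K_j^2-\sum_iW_{ij}^2\Big)\frac{(Y_j-Y_{j^+})^2}{2}.$$
We now allow the score to be fitted on the same participants, including those who died.

**Proposition 5.** *Run the tour rule with a score $\hat s$ computed from $(X_i,A_i,S_i)_{i\le n}$. Suppose that $\sup_x|\hat s(x)-s(x)|=O_p(\delta_n)$ for a working score $s$ and some $\delta_n\to0$. Suppose also that $E(Y^4\mid S=1)<\infty$, $\ell_n\to0$, and*
$$\sqrt n\,\omega_n(\mu_1)\{\omega_n(r)+\delta_n\}\to0.\tag{5}$$
*Then $\sqrt M(\widehat{\mathrm{SACE}}-\mathrm{SACE})\to N(0,V)$ in distribution and $\hat V\to V$ in probability, where*
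$$V=E_{as}\big[\{\tau(X)-\mathrm{SACE}\}^2+\sigma_0^2(X)+v_L(X)\sigma_1^2(X)\big],$$
$$v_L=\frac1L\Big(1+\frac{3w}{2s}\Big)+\Big(1-\frac1L\Big)\Big\{w+\frac{s(1+w)}{2(2-s)}\Big\}.$$

For a parametric fit with $\delta_n=n^{-1/2}$, condition (5) holds in each of two cases.

1. *The limiting score is correct.* Then $\omega_n(r)=0$. There is no restriction on the dimension, and $\mu_1$ need not be continuous.
2. *The limiting score is wrong*, the Hilbert tour is used, and $\mu_1$ and $r$ are Hölder of orders $\alpha,\beta\in(0,1]$ with $\alpha+\beta>d/2$. This covers Lipschitz functions of three covariates with an arbitrary distribution, even with $s\equiv1$.

When $V>0$, the same Wald interval is therefore valid in both cases. In contrast to matching on an estimated score (Abadie and Imbens, 2016), it needs no adjustment for the fit. The boundary $\alpha+\beta=d/2$ is the known minimax threshold for root-$n$ estimation of a mean with data missing at random (Robins et al., 2009). Newey and Robins (2018) obtain similar product biases with cross-fitted series estimators.

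Multiplying a correct score by a small constant keeps it correct. If the constant is small and $L$ is much larger than its reciprocal, then $v_L$ is uniformly close to $w$. Thus $V$ can be brought arbitrarily close to the efficiency bound of Hahn (1998) for the effect on the untreated, in the nonparametric model for the survivors' data.

## 6. Discussion

Closeness and distribution preservation can be secured separately. A correct score and balanced lists give the right distribution, and the lists can be chosen to keep pairs close even if the score is wrong.

The results have limits. The factor two and the normal limit are proved for different rules, and we do not know whether one rule has both. Finite-sample exactness needs the score to be known up to a constant, so the guarantee for a fitted score is the asymptotic one in Proposition 5. Assumption 4 excludes logistic survival models with unbounded linear predictors. Both rules are randomized and use replacement, and we have not studied them numerically. Finally, no matching rule protects against failure of Assumptions 2 and 3, so sensitivity analysis is still needed.

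## Appendix A. Proofs

The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

### A.1. Proof of Proposition 1

Let $X=(X^{(1)},X^{(2)},X^{(3)})$ have independent coordinates. The first and third are uniform on $[0,1]$. The second is zero with probability $1/2$ and uniform otherwise. Set
$$\Pr(A=1)=\tfrac12,\qquad p_1=1,\qquad p_0(x)=\frac{1+x^{(1)}}3,\qquad Y(a)=1\{X^{(2)}>0\}.$$
The model assumptions hold, $\tilde\pi=p_0$, and the SACE is zero. Call a unit type 0 or type 1 according to its outcome.

Condition on a given participant being an untreated survivor with covariates $x$. A treated unit is eligible if its first coordinate is within $h=\min(3c_n,1)$ of $x^{(1)}$. Distances below are in the maximum norm. Outside an event of exponentially small probability, the eigenvalues of the sample covariance matrix are bounded above and away from zero. The match is then at most $\kappa$ times as far as any eligible unit, for a constant $\kappa\ge1$.

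Put $a(t)=nt\min(t,h)$. We use two counts.

- For $t\le1$, the expected number of eligible type 0 units whose first and third coordinates are within $t$ of those of $x$ is at least $c\,a(t)$.
- For all $t$, the expected number of eligible type 1 units within $t$ of $x$ is at most $Ct\,a(t)$.

Let
$$t_0=\max\{n^{-1/2},(nh)^{-1}\},\qquad t_1=\max\{n^{-1/3},(nh)^{-1/2}\}.$$
Then $a(t_0)=t_1a(t_1)=1$ and $t_1\to0$. Also $t_0\le t_1^{3/2}$ for large $n$.

Suppose that $0<x^{(2)}\le t_1$, which has probability $t_1/2$. Since $a(t_1)\to\infty$, there is an eligible type 0 unit within $t_1$ with probability tending to one. With probability at least $(1-C/n)^n\ge c$, there is no eligible type 1 unit within $\kappa t_1$. Hence the pair difference equals $-1$ with probability at least $ct_1$.

The difference can equal $+1$ only if $x^{(2)}=0$. A type 1 match within $t_0$ has probability at most $Ct_0$. For $l\ge1$, a type 1 match at a distance in $(2^{l-1}t_0,2^lt_0]$ requires that no eligible type 0 unit lies within $2^{l-1}t_0/\kappa$. We have $u\,a(t)\le a(ut)\le u^2a(t)$ for $u\ge1$. A union bound over the matched unit, with independence of the others, therefore bounds this probability by $C8^lt_0\exp(-c2^l)$. The sum over $l$ is $O(t_0)$.

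Since $M/n$ is bounded away from zero except with exponentially small probability, both bounds hold, up to constants, for the randomly drawn $I$. Thus $E(Y_J-Y_I)\le-ct_1+Ct_0\le-c'n^{-1/3}$ for large $n$. ∎

### A.2. Proof of Proposition 2

A survivor at $x$ is untreated with probability $e(x)$. It is treated and retained with probability $\{1-e(x)\}s(x)=e(x)/r$. As $r$ is constant, both kinds of retained unit have covariate law $P_{as}$.

Consequently, given the retained set and $M$, the retained covariates are independent with law $P_{as}$. Given $\mathcal F$, the untreated units form a uniform subset of size $M$, independent of the lists. Therefore
$$\Pr(I=i,J=j\mid\mathcal F)=\frac Mm\cdot\frac1M\cdot Q_{ij}=\frac{Q_{ij}}m.\tag{A1}$$
The rows and columns of $Q$ sum to one, so $I$ and $J$ are each uniform on the retained set. Hence $X_I$ and $X_J$ both have law $P_{as}$.

The rule does not use outcomes. Given everything it does use, $Y_J$ has the law of $Y$ given $(A=1,S=1,X=X_J)$. By Section 2, this is the law of $Y(1)$ given $(G=as,X=X_J)$. The same argument applies to $Y_I$. Finally, $E(\widehat{\mathrm{SACE}})=E(Y_J-Y_I)$. ∎

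### A.3. Proof of Proposition 3

For retained units write $D_{ij}=\mathcal D(X_i,X_j)$. Let $\rho_k(i)$ be the $k$th smallest of $\{D_{ij}:j\ne i\}$.

**Lemma 1.** *For $1\le k\le m-1$, there is a symmetric matrix $H^{(k)}$ with zero diagonal, entries in $[0,1]$ and all row sums equal to $k$, such that*
$$\sum_{i,j}H^{(k)}_{ij}D_{ij}\le2\sum_i\sum_{l\le k}\rho_l(i).$$

*Proof.* Consider symmetric matrices with zero diagonal, entries in $[0,1]$ and row sums *at least* $k$. One of them joins $i$ and $j$ whenever either is among the other's $k$ nearest neighbours, with ties broken arbitrarily. Its cost $\sum H_{ij}D_{ij}$ satisfies the stated bound. Among the matrices of least cost, choose $H$ with the least total mass $\sum H_{ij}$.

Suppose that row $j$ sums to more than $k$. Then $\mathcal N=\{a:H_{ja}>0\}$ has at least $k+1$ elements. All changes below are made symmetrically and by a sufficiently small amount.

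If $H_{ab}<1$ for some distinct $a,b\in\mathcal N$, decrease $H_{ja}$ and $H_{jb}$, and increase $H_{ab}$, by the same amount. The sums of rows $a$ and $b$ are unchanged, and that of row $j$ stays above $k$. By the triangle inequality the cost does not rise. The mass falls, a contradiction.

Otherwise, each $a\in\mathcal N$ has row sum at least $k+H_{aj}>k$. We can then decrease $H_{aj}$ alone, again a contradiction. ∎

*Construction.* Put $q_m=0$ and
$$Q=\sum_{k=1}^{m-1}(q_k-q_{k+1})H^{(k)}.$$
This matrix is symmetric and non-negative, with row sums $\sum_kk(q_k-q_{k+1})=1$. Any $l$ entries of a row sum to at most
$$\sum_k(q_k-q_{k+1})\min(k,l)=q_1+\dots+q_l.$$
Thus the off-diagonal part of each row is majorized by $q=(q_1,\dots,q_{m-1})$. A vector majorized by $q$ is a convex combination of permutations of $q$ (Rado, 1952). Draw the list of $i$ from the corresponding mixture of orderings. Then (1) holds with this $Q$, and the lists are balanced by symmetry.

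*Part (a).* Put $\bar\rho=m^{-1}\sum_i\sum_kq_k\rho_k(i)$. Lemma 1 and summation by parts give
$$\frac1m\sum_{i,j}Q_{ij}D_{ij}\le2\bar\rho.\tag{A2}$$
By (A1), the left side is the conditional expected distance of our rule. Applying (A1) to lists sorted by distance shows that $\bar\rho$ is that of nearest-neighbour matching in the retained set.

When $s=\tilde\pi$, a treated survivor at $x$ is retained with the same probability as it is an always-survivor. The covariates of the untreated survivors and retained treated survivors therefore have the same joint law as those of the untreated survivors and treated always-survivors. This gives (2).

*Part (b).* Condition on $\mathcal F$ and the lists. A subset of size $M$ is now the untreated set with probability proportional to the product of its values of $r$. Let $\gamma=\inf r/\sup r>0$.

Condition further on any given units being untreated, and let $j,j'$ be two other units. Exchanging their treatments shows that $\Pr(A_j=1)\ge\gamma\Pr(A_{j'}=1)$. Summing over $j'$ gives $\Pr(A_j=1)\ge\gamma T/m$. Hence the first $l$ entries of a list are all untreated with probability at most $(1-\gamma T/m)^l$.

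Given $\mathcal F$, equation (1) shows that $j$ is among the first $l$ entries of the list of $i$ with probability at most $Q_{ij}/q_l$. Inequality (A2) does not require a correct score, so
$$E\{\mathcal D(X_I,X_J)\mid\mathcal F\}\le\frac mM\Big\{\frac{2\bar\rho}{q_l}+(1-\gamma T/m)^l\sup\mathcal D\Big\}.$$
In probability, $T/m$ tends to a limit in $(0,1)$ and $q_l$ to a positive limit.

For $\varepsilon>0$, separability gives finitely many disjoint sets of diameter at most $\varepsilon$ that carry all but $\varepsilon$ of the retained covariate law. At most $k$ units in each set have $\rho_k(i)>\varepsilon$. So $m^{-1}\sum_i\rho_k(i)\to0$ in probability for each $k$. Since $\sum_{u>k}q_u\le(1-T/m)^k$, we obtain $\bar\rho\to0$ in probability. Let $n\to\infty$, then $l\to\infty$, and use boundedness of $\mathcal D$.

*Sharpness.* Let $S(0)=S(1)$ be independent of $X$, so that $\tilde\pi=1$. Let $X$ be the zero vector of $\mathbb R^d$ with probability $\varepsilon$, and otherwise a uniformly chosen standard basis vector. Use the Hamming distance.

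The oracle's distance is at most one whenever some treated survivor is at zero. Its expected distance is therefore at most $1+o(1)$, uniformly in $d$. If $X_J\sim P_{as}$, then $X_I$ and $X_J$ are both non-zero with probability at least $1-2\varepsilon$. The probability that $I$ shares a non-zero value with any treated survivor is at most $n/d$. Thus
$$E\,\mathcal D(X_I,X_J)\ge2(1-2\varepsilon-n/d).$$
Take $\varepsilon$ small, $d=n^2$ and $n$ large. ∎

### A.4. Auxiliary lemmas for the tour rule

**Lemma 2.** *A shortest tour has $\ell_n\to0$. For any tour with $\ell_n\to0$, we have $\omega_n(f)\to0$ whenever $E\{f(X)^2\}<\infty$.*

*Proof.* Take finitely many disjoint sets of diameter at most $\varepsilon$ that carry all but $\varepsilon$ of the law of $X$. A tour that visits these sets in turn, and then the remaining units, has $\limsup\ell_n\le\varepsilon(1+\sup\mathcal D)$. This proves the first claim.

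The seminorm $\omega_n$ satisfies $\omega_n(f)\le2\|f\|_{L^2}$. For bounded Lipschitz $f$, it satisfies $\omega_n(f)^2\le C_f\ell_n$. Such functions are dense in $L^2$. ∎

Let $\zeta_j$ collect $A_j$, $Y_j$, and the $L$ uniforms and $L$ coins of position $j$. Given $\mathcal X$, the $\zeta_j$ are independent.

Call $j$ an *anchor* if it is treated and all its uniforms are at most $\eta/2$. An anchor is retained in every repetition, for every score uniformly within $\eta/2$ of $s$. By positivity, each position is an anchor with conditional probability at least $1-\theta$, for a constant $\theta\in(0,1)$.

Let $R_j$ be the least $t$ such that both $\{j+1,\dots,j+t\}$ and $\{j-t,\dots,j-1\}$ contain an anchor other than $j$. Set $R_j=N$ if there is no such anchor. Then $R_j$ does not depend on $\zeta_j$. Every search that starts at $j$ or reaches $j$ stays within $R_j$ positions of $j$. In particular, $K_j\le2R_j$.

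Write $\Sigma_j(g)=\sum_{|u|\le R_j}g_{j+u}$. Let $F_j(\delta)$ be the event that some position $l$ within $R_j$ of $j$ has a uniform in $[s_l-\delta,s_l+\delta]$. Call variables $Z_j$ *local* if, for each $t$, $Z_j1\{R_j\le t\}$ is a function of $\mathcal X$ and $\zeta_{j-t},\dots,\zeta_{j+t}$.

**Lemma 3.** *Fix $p\ge0$.*

*(a) If each $g_l\ge0$ is a function of $(\mathcal X,\zeta_l)$, then*
$$E\Big\{\sum_jR_j^p\,\Sigma_j(g)\,\Big|\,\mathcal X\Big\}\le C\sum_lE(g_l\mid\mathcal X).$$

*(b) If each $g_l\ge0$ is a function of $\mathcal X$, then*
$$E\Big\{\sum_j1_{F_j(\delta)}R_j^p\,\Sigma_j(g)\,\Big|\,\mathcal X\Big\}\le C\delta\sum_lg_l.$$

*(c) If the $Z_j$ are local and $E\sum_jZ_j^2=O(n)$, then $\sum_j\{Z_j-E(Z_j\mid\mathcal X)\}=o_p(n)$.*

*Proof.* If $R_j\ge t$, one of two arcs of $t-1$ positions has no anchor. Ignoring position $l$ gives
$$\Pr(R_j\ge t\mid\mathcal X,\zeta_l)\le2\theta^{t-2}\quad\text{for all }j,l.\tag{A3}$$
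For (a), apply this to the bound
$$R_j^p\,\Sigma_j(g)\le\sum_{t\ge1}t^p\,1\{R_j\ge t\}\sum_{|u|\le t}g_{j+u}.$$
For (b), a union bound over $2t+1$ positions and (A3) give $\Pr\{F_j(\delta),R_j=t\mid\mathcal X\}\le C\delta t\theta^t$. Sum over $t$ in the same way.

For (c), Cauchy–Schwarz and (A3) give $E\sum_j|Z_j|1\{R_j>t\}\le Cn\theta^{t/2}$. Given $\mathcal X$, the variables $Z_j1\{R_j\le t\}$ are independent at cyclic distances above $2t$. The expected conditional variance of their sum is therefore $O(nt)$. Let $n\to\infty$ and then $t\to\infty$. ∎

### A.5. Proof of Proposition 4

In either direction, the map sending each retained unit to the $k$th retained unit after it is a bijection. Each column of $Q$ therefore sums to $\sum_kq_k=1$, and Proposition 2 gives exactness.

Part (a) follows from the triangle inequality and Lemma 3(a), with $g_l=\mathcal D(X_l,X_{l+1})$.

For (b), note that $e_i=r_ib_i$. Given $\mathcal X$, the probability that $i$ is untreated, searches forward and stops at $i+t$ is $r_ic_{it}/2$. The probability that $i+t$ is untreated, searches backward and stops at $i$ is $r_{i+t}c_{it}/2$. These events contribute $\mu_{1,i+t}-\mu_{1,i}$ and its negative to $B$. Summing proves (4).

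For (c), write $\|\nabla f\|^2=\sum_j(\nabla_jf)^2$. We have $c_{it}\le\theta^{t-1}$ and $\sum_i(f_{i+t}-f_i)^2\le t^2\|\nabla f\|^2$. Cauchy–Schwarz in (4) gives
$$|E(B\mid\mathcal X)|\le C\|\nabla r\|\,\|\nabla\mu_1\|.$$
Resampling $\zeta_j$ affects at most $2R_j+1$ terms of $B$. Each is bounded by $\Sigma_j(|\nabla\mu_1|)$ before and after the change. The squared change in $B$ is thus at most $CR_j^3\,\Sigma_j\{(\nabla\mu_1)^2\}$. The Efron–Stein inequality and Lemma 3(a) yield $\operatorname{var}(B\mid\mathcal X)\le C\|\nabla\mu_1\|^2$. Hence
$$B=O_p\{n\,\omega_n(r)\omega_n(\mu_1)+\sqrt n\,\omega_n(\mu_1)\}.\tag{A4}$$
The same bound holds for the average of $B$ over $L$ repetitions, which we also denote by $B$.

Let $\epsilon_j=Y_j-\mu_{A_j}(X_j)$. With probability tending to one there is an anchor and $M\ge1$, and then
$$M(\widehat{\mathrm{SACE}}-\mathrm{SACE})=B+\Xi_0+\Xi_1,\tag{A5}$$
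where
$$\Xi_0=\sum_{A_i=0}(\tau_i-\mathrm{SACE}-\epsilon_i),\qquad\Xi_1=\sum_{A_j=1}K_j\epsilon_j.$$
Counting all other participants as zeros, $\Xi_0$ is a sum of $n$ independent, identically distributed centred variables.

Let $\mathcal G$ contain all data and auxiliary randomness except the outcomes of treated survivors. Given $\mathcal G$, the terms of $\Xi_1$ are independent and centred, with total variance $\sum_jA_jK_j^2\sigma_{1,j}^2$. This is $O_p(n)$ by Lemma 3(a). Since $M/n$ has a positive limit and $\omega_n(\mu_1)$ is bounded, (c) follows. ∎

### A.6. Proof of Proposition 5

Steps 1–4 treat the rule run with $s$. Step 5 replaces $s$ by $\hat s$. Terms involving a match or a successor that does not exist are set to zero. This affects only an event of exponentially small probability.

*Step 1: constant $e$ and $s$.* Run the rule on $\mathbb Z$ with constant parameters, and condition on position 0 being treated. In one repetition it is retained with probability $s$. On each side, the number of untreated units before the next retained treated unit is geometric on $\{0,1,\dots\}$ with mean $r$. The numbers that search towards 0 are therefore independent geometric variables with mean $r/2$. So the number of times that 0 is used has second moment
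$$s\{r^2+r(1+r/2)\}=w\Big(1+\frac{3w}{2s}\Big).$$

Given all treatments, the repetitions are independent. The conditional mean use is $s(\Lambda+\Lambda')/2$, where
$$\Lambda=\sum_{t\ge1}(1-A_t)\prod_{0<u<t}(1-sA_u)$$
and $\Lambda'$ is its independent mirror image. The variable $\Lambda$ is the conditional mean of a geometric count, so $E\Lambda=r$ and $E\Lambda^2<\infty$. Conditioning on $A_1$ gives
$$E\Lambda^2=e\,E(1+\Lambda)^2+(1-e)(1-s)^2E\Lambda^2,$$
and hence $\operatorname{var}\Lambda=r(1+w)/(2-s)$. The expected product of the uses in two different repetitions is therefore
$$w^2+\frac{s^2}2\operatorname{var}\Lambda=w\Big\{w+\frac{s(1+w)}{2(2-s)}\Big\}.$$
Combining the two moments gives $E(A_0K_0^2)=(1-e)w\,v_L=e\,v_L$.

*Step 2: the conditional variance.* Fix $t$, with $N>2t+1$. Couple the treatments of the positions within $t$ of $j$ with those of Step 1 for the parameters $(e_j,s_j)$, using the same uniforms and coins. In both models $K_j\le2R_j$ and (A3) holds. It follows that
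$$|E(A_jK_j^2\mid\mathcal X)-e_jv_L(X_j)|\le C\theta^{t/2}+C_t\sum_{|u|\le t}\big(|e_{j+u}-e_j|+|s_{j+u}-s_j|\big).$$
Multiply by $\sigma_{1,j}^2$, sum over $j$, and divide by $n$. By Cauchy–Schwarz, the last term contributes at most $C_t\{\omega_n(e)+\omega_n(s)\}$ in mean. This vanishes by Lemma 2.

The variables $A_jK_j^2\sigma_{1,j}^2$ satisfy the conditions of Lemma 3(c), by Lemma 3(a) and the fourth moment assumption. Letting $t\to\infty$ after $n\to\infty$, we get
$$\frac1M\sum_jA_jK_j^2\sigma_{1,j}^2=\frac1M\sum_je_jv_L(X_j)\sigma_{1,j}^2+o_p(1)\to E_{as}(v_L\sigma_1^2)\tag{A6}$$
in probability. The same limit holds with $A_jK_j^2$ replaced by $E(A_jK_j^2\mid\mathcal X)$.

*Step 3: normality.* By (A4), (5) and Lemma 2, $B=o_p(\sqrt n)$. Lemma 3(a) gives $E\sum_jA_jK_j^4\epsilon_j^4=O(n)$. Lyapunov's theorem and (A6) then show that the conditional law of $\Xi_1/\sqrt M$ given $\mathcal G$ converges in probability to $N\{0,E_{as}(v_L\sigma_1^2)\}$.

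The variable $\Xi_0/\sqrt M$ is $\mathcal G$-measurable. It is asymptotically normal with variance $E_{as}\{(\tau-\mathrm{SACE})^2+\sigma_0^2\}$. The two limits are therefore independent, and (A5) gives the normal limit.

*Step 4: the variance estimator.* Define
$$Z_j=(1-A_j)\Big(\tau_j-\mathrm{SACE}+\sum_lW_{jl}\epsilon_l-\epsilon_j\Big)^2+A_j\Big(K_j^2-\sum_iW_{ij}^2\Big)\frac{(\epsilon_j-\epsilon_{j^+})^2}2.$$
Both $M\hat V$ and $\sum_jZ_j$ are sums of squares with the same non-negative weights. The quantities being squared differ only through $\widehat{\mathrm{SACE}}-\mathrm{SACE}$ and increments of $\mu_1$ within $R_j$ of $j$. By Minkowski's inequality and Lemma 3(a), the square roots of the two sums differ by $O_p\{1+\sqrt n\,\omega_n(\mu_1)\}=o_p(\sqrt n)$.

The $Z_j$ are local, and $E\sum_jZ_j^2=O(n)$ by Lemma 3(a). By Lemma 3(c), we may replace them by their conditional means. Integrating over the residuals first gives
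$$\sum_jE(Z_j\mid\mathcal X)=\sum_je_j\{(\tau_j-\mathrm{SACE})^2+\sigma_{0,j}^2\}+\sum_jE(A_jK_j^2\mid\mathcal X)\,\sigma_{1,j}^2+o_p(n).$$
The remainder comes from replacing $\sigma_{1,j^+}^2$ by $\sigma_{1,j}^2$. By Lemma 3(a) it is $O_p\{n\,\omega_n(\sigma_1^2)\}$, which is $o_p(n)$ by Lemma 2. Step 2 now gives $\hat V\to V$.

*Step 5: the fitted score.* Run the rule with $s$ and with $\hat s$, using the same uniforms and coins. Let $\delta=C_0\delta_n$. For large $C_0$, the event $\sup|\hat s-s|\le\delta$ has probability as close to one as we wish. It belongs to $\mathcal G$, and $\delta\le\eta/2$ for large $n$. On this event, the matches made by or to $j$ agree in the two runs unless $F_j(\delta)$ occurs. We compare three quantities.

The change in $B$ is at most $2\sum_j1_{F_j(\delta)}\Sigma_j(|\nabla\mu_1|)$. By Lemma 3(b), this has mean at most $C\delta n\,\omega_n(\mu_1)$, which is $o(\sqrt n)$ by (5).

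Since $\hat s$ does not use outcomes, the change in $\Xi_1$ is centred given $\mathcal G$. Its conditional variance is at most $4\sum_j1_{F_j(\delta)}R_j^2\sigma_{1,j}^2=O_p(n\delta)$. As $\Xi_0$ is unchanged, the two estimators differ by $o_p(n^{-1/2})$.

Finally, $M\hat V+M\,\widehat{\mathrm{SACE}}^{\,2}$ is a sum over positions. Its $j$th term is at most $CR_j^2\,\Sigma_j(Y^2)$ and is unchanged outside $F_j(\delta)$. By Cauchy–Schwarz and Lemma 3(a,b), the sum changes by $O_p(n\sqrt\delta)=o_p(n)$. Both conclusions therefore hold for $\hat s$. ∎
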